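\documentclass[]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, total={6.25in, 9.0in}]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\AGC}{\operatorname{AGC}}
\newcommand{\AUC}{\operatorname{AUC}}
\newcommand{\CMA}{\operatorname{CMA}}
\newcommand{\Fbar}{\bar{F}}
\newcommand{\Gbar}{\bar{G}}
\newcommand{\Hbar}{\bar{H}}
\newcommand{\rhobar}{\bar{\rho}}
\newcommand{\da}{\,\mathrm{d}\alpha}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Monotone Dependence by Symmetry: \\ A Short Proof that Grade Correlation Is Weighted Concordance}
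\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coefficient of monotone association ($\CMA$) of \citet{Walz2025} links the area under the curve ($\AUC$) measure to Spearman's Rho. It is defined through a ratio of covariances, and the theorem on which its theory rests says that it is also a weighted probability of concordance, whatever the joint distribution. We prove this theorem by exchanging two independent observations. The concordance weight is the grade of one outcome minus a symmetric term, and the symmetric term drops out. A single identity then supplies numerator and denominator, with no moment calculations and no separate handling of ties. We deduce the range $[0,1]$, the representation as a mixture of $\AUC$ values, now without a continuity assumption, and the perfect monotone predictor property, with an explicit predictor. We also give a short, self-contained proof of the joint central limit theorem for the sample coefficients.

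\medskip
\textit{Keywords}: area under the curve, coefficient of monotone association, exchangeability, Gini covariance, grade correlation, Spearman's Rho
\end{abstract}

\section{Introduction} \label{sec:intro}

Monotone dependence between a covariate $X$ and an outcome $Y$ is commonly measured by rank correlation when the variables are continuous, and by the area under the curve ($\AUC$) when the outcome is dichotomous. In the presence of ties, the classical rank correlations can stay below one although $Y$ is a nondecreasing function of $X$ \citep{Neslehova2007}. \citet{Walz2025} remove this defect by an asymmetric normalization of Spearman's Rho, which turns out to cover $\AUC$ as well.

To fix notation, let $(X,Y)$, $(X',Y')$, and $(X'',Y'')$ be independent with common law $\P$ on $\R^2$. Throughout, the pair is nondegenerate, meaning that neither component is almost surely constant. Put
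\begin{align*}
s(x',x'') = \one\{x' < x''\} + \tfrac{1}{2} \one\{x' = x''\}, \qquad \textrm{so that} \qquad s(x',x'') + s(x'',x') = 1.
\end{align*}
Write $F$ and $G$ for the distribution functions of $X$ and $Y$, and $\Fbar(x) = \E\, s(X,x)$ and $\Gbar(y) = \E\, s(Y,y)$ for their mid distribution functions. The variables $\Fbar(X)$ and $\Gbar(Y)$ are the \textit{grades}. The \textit{asymmetric grade correlation} and the \textit{coefficient of monotone association} are
\begin{align} \label{eq:def}
\AGC(X,Y) = \frac{\cov(\Fbar(X),\Gbar(Y))}{\var(\Gbar(Y))} \qquad \textrm{and} \qquad \CMA(X,Y) = \frac{1}{2} \left( \AGC(X,Y) + 1 \right).
\end{align}
For an outcome with values in $\{0,1\}$, we set $\AUC(X,Y) = \E[s(X',X'') \mid Y' = 0, Y'' = 1]$.

The ratio at \eqref{eq:def} is a regression slope, and it is not apparent that it should be bounded by one. The central result of \citet[Theorem 2.4]{Walz2025} explains the bound by expressing $\CMA$ as an average of $s(X',X'')$ with the nonnegative weight
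\begin{align} \label{eq:W}
W = \left( \Gbar(Y'') - \Gbar(Y') \right) \one\{Y' < Y''\}.
\end{align}
Their proof is a verification. It converts \eqref{eq:def} into a quotient of raw moments and matches numerator and denominator in two separate calculations, one with products of the scores $s(X',X'')$ and $s(Y',Y'')$, the other with one-sided limits of $G$. The authors report that a more direct argument for the bound eluded them. An earlier finite sample result of the same type \citep[Theorems 1 and 2]{Gneiting2022} is proved by rearranging fourfold sums.

Our proof replaces these calculations by the observation that
\begin{align} \label{eq:key}
W = \Gbar(Y'') - \Gbar(\min\{Y',Y''\}).
\end{align}
The last term is symmetric in the two observations, whereas $s(X',X'') - \frac{1}{2}$ is antisymmetric, so their product has mean zero. What remains is the covariance of the grades. The variance in the denominator is the case $X = Y$.

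The closest antecedent of this argument lies in the literature on Gini's mean difference. For continuous $X$ and integrable $V$, the Gini covariance satisfies $4 \cov(F(X),V) = \E[(V'' - V') \sgn(X'' - X')]$; see \citet{Schechtman1987} and \citet{Yitzhaki2013}, and \citet{Brauer2025} for the related Gini score under ties. Up to symmetrization, the identity that we prove is the version with ties of this classical formula, taken at $V = \Gbar(Y)$. In other words, $\AGC$ is a Gini correlation of the grade of $Y$ with $X$. We claim no novelty for the formula, or for the cancellation of symmetric against antisymmetric terms. Our contribution is to reduce the theorem to them in one step, by way of \eqref{eq:key}.

Section~\ref{sec:population} states the theorem and its consequences at the population level. Section~\ref{sec:sample} treats the central limit theorem, and Section~\ref{sec:discussion} concludes. The proofs are in the appendices and use no result of the papers just cited.

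\section{Grade correlation as weighted concordance: Population setting} \label{sec:population}

We write $\rhobar = 12 \cov(\Fbar(X),\Gbar(Y))$ for the symmetric grade correlation, which is Spearman's Rho if the margins are continuous, and $\gamma(Y) = \P(Y = Y' = Y'')$ for the 3-granularity of $Y$. It is known \citep[e.g.,][Lemma 2.1]{Pohle2025} that
\begin{align} \label{eq:gran}
12 \var(\Gbar(Y)) = 1 - \gamma(Y),
\end{align}
and we include a proof in Appendix~\ref{app:population}. Hence the denominator at \eqref{eq:def} is positive, and $\AGC(X,Y) = \rhobar/(1 - \gamma(Y))$.

\subsection{The representation bridges Spearman's Rho and AUC}

The main result is Theorem 2.4 of \citet{Walz2025}, in its full generality.

\begin{theorem} \label{thm:main}
If $(X,Y)$ is nondegenerate and $W$ is the weight at \eqref{eq:W}, then
\begin{align} \label{eq:main}
\CMA(X,Y) = \frac{\E[W s(X',X'')]}{\E[W]}.
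\end{align}
\end{theorem}

Since $W \geq 0$ and $0 \leq s \leq 1$, it follows that $\CMA(X,Y) \in [0,1]$. For a dichotomous outcome, $W = \frac{1}{2} \one\{Y' = 0, Y'' = 1\}$, and \eqref{eq:main} reads $\CMA(X,Y) = \AUC(X,Y)$. For continuous margins, $\gamma(Y) = 0$ and $\CMA(X,Y) = \frac{1}{2}(\rhobar + 1)$. These are the two ends of the bridge.

\begin{remark}[other scores]
The proof applies verbatim to any measurable $v$ with $\E|v(Y)| < \infty$ and gives
\begin{align*}
\cov(\Fbar(X), v(Y)) = \E \left[ \left( v(Y'') - v(Y') \right) \one\{Y' < Y''\} \left( s(X',X'') - \tfrac{1}{2} \right) \right].
\end{align*}
Let $\P$ be an empirical law, and let $v$ number the distinct outcomes in increasing order. Dividing the identity by its case $X = Y$ yields the equality of the expressions in Theorems 1 and 2 of \citet{Gneiting2022}.
\end{remark}

Next, let $B_\alpha = \one\{\Gbar(Y) \geq \alpha\}$ and $w(\alpha) = \P(B_\alpha = 0) \, \P(B_\alpha = 1)$ for $\alpha \in (0,1)$, and let $G^{-1}(u) = \inf\{y \in \R : G(y) \geq u\} \in [-\infty,\infty]$ for $u \in [0,1]$. Averages of $\AUC$ over thresholds have been studied by \citet{Clemencon2017} and \citet{Gneiting2022}. The continuous case of the following result is Theorem 2.5 of \citet{Walz2025}.

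\begin{theorem} \label{thm:mixture}
If $(X,Y)$ is nondegenerate, then
\begin{align*}
\CMA(X,Y) = \frac{\int_0^1 w(\alpha) \AUC(X,B_\alpha) \da}{\int_0^1 w(\alpha) \da},
\end{align*}
where the integrand is zero if $w(\alpha) = 0$. In particular, if $Y$ is continuous, then
\begin{align*}
\CMA(X,Y) = 6 \int_0^1 \alpha (1 - \alpha) \AUC(X, \one\{Y \geq G^{-1}(\alpha)\}) \da.
\end{align*}
\end{theorem}

\subsection{The perfect monotone predictor property}

We turn to the properties collected in Theorem 2.8 of \citet{Walz2025}. The substantial one is (e), which characterizes perfect monotone prediction in the sense of \citet{Kimeldorf1978}.

\begin{theorem} \label{thm:properties}
For a nondegenerate pair $(X,Y)$ the following statements hold.
\begin{itemize}
\item[(a)] $|\AGC(X,Y)| \leq 1$.
\item[(b)] $\AGC(X,Y) = \AGC(Y,X)$ if, and only if, $\gamma(X) = \gamma(Y)$ or $\rhobar = 0$.
\item[(c)] Reversing the sign of either variable reverses the sign of $\AGC(X,Y)$.
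\item[(d)] $\AGC(X,Y)$ vanishes under independence.
\item[(e)] $\AGC(X,Y) = 1$ if, and only if, $Y = m(X)$ almost surely for some nondecreasing $m$. In that case one can take $m = G^{-1} \circ F$.
\item[(f)] Strictly increasing transformations of the margins leave $\AGC(X,Y)$ unchanged.
\end{itemize}
\end{theorem}

Two points of formulation deserve comment. The alternative $\rhobar = 0$ in (b) is absent from the original statement but is needed, as an independent pair with continuous $X$ and dichotomous $Y$ shows. In (e), the function $m$ is allowed to be infinite outside an interval that contains $X$ almost surely. This reading is forced by examples such as $Y = 1/(1-X)$ with $X$ uniform on $(0,1)$.

The original proof of (e) infers that $Y$ is a function of $X$ from the fact that $X' = X''$ almost surely entails $Y' = Y''$. For continuous $X$ this premise holds for every $Y$, so a further argument is required. We show instead that $\AGC(X,Y) = 1$ forces $F(X) \leq G(Y)$, and that this inequality identifies $Y$ as the classical monotone rearrangement $G^{-1}(F(X))$, for which see, e.g., \citet{McCann1995}.

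\begin{remark}[mid distribution functions are needed]
\citet[footnote 3]{Walz2025} leave open whether Theorem~\ref{thm:main} has an analogue with $F$ and $G$ in place of $\Fbar$ and $\Gbar$ at \eqref{eq:def}. There is none with nonnegative weights. If $X$ is uniform on $(0,1)$ and $Y = \one\{X > 1-p\}$ for some $p \in (0,1)$, then $G(Y) = 1 - p + pY$ and
\begin{align*}
\frac{\cov(F(X),G(Y))}{\var(G(Y))} = \frac{p^2(1-p)/2}{p^3(1-p)} = \frac{1}{2p},
\end{align*}
which is unbounded. That rank-rank slopes can leave $[-1,1]$ under ties has been noted by \citet[Section 2.3]{Chetverikov2023}.
\end{remark}

\section{Sampling theory} \label{sec:sample}

Tests for the equality of $\CMA$ values, in the style of \citet{DeLong1988}, rely on a joint limit law for several covariates with a shared outcome. Consider independent copies of a vector $(X^{(1)},\ldots,X^{(d)},Y)$ in which no component is almost surely constant. Let $\AGC^{(k)} = \AGC(X^{(k)},Y)$, and let $\AGC_n^{(k)}$ be the same quantity under the empirical law of the first $n$ copies, set to zero if all $n$ outcomes coincide.

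For a pair $(X,Y)$, let $\Hbar(x,y) = \E[s(X,x) s(Y,y)]$, $\widetilde{F}(x) = \E\,\Hbar(x,Y)$, and $\widetilde{G}(y) = \E\,\Hbar(X,y)$. In terms of the kernels
\begin{align*}
K(x,y) & = 4 \left( \widetilde{F}(x) + \widetilde{G}(y) + \Fbar(x) \Gbar(y) - \Fbar(x) - \Gbar(y) \right) + 1 - \rhobar, \\
L(y) & = \P(Y = y)^2 - \gamma(Y),
\end{align*}
which are due to \citet{Pohle2025}, define
\begin{align*}
\psi(x,y) = \frac{3}{1 - \gamma(Y)} \left( K(x,y) + \AGC(X,Y) \, L(y) \right).
\end{align*}
Let $\psi^{(k)}$ be this function for the pair $(X^{(k)},Y)$. The next result comprises Theorems 3.6 and 3.9 of \citet{Walz2025}.

\begin{theorem} \label{thm:CLT}
The vector $\sqrt{n} \, (\AGC_n^{(k)} - \AGC^{(k)})_{k=1}^d$ converges in distribution to a centered normal law with covariances
\begin{align*}
\Sigma^{(k,l)} = \E \left[ \psi^{(k)}(X^{(k)},Y) \, \psi^{(l)}(X^{(l)},Y) \right].
\end{align*}
If $X^{(k)}$ is independent of $Y$, then $\Sigma^{(k,k)} = (1 - \gamma(X^{(k)}))/(1 - \gamma(Y))$.
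\end{theorem}

The original proof passes to asymptotically equivalent U-statistics, imports their joint limit law and projections from \citet{Pohle2025}, and applies the delta method. In Appendix~\ref{app:sample} we write the estimation error exactly as one triple average, divided by a convergent factor, and expand. The technique goes back to \citet{vonMises1947} and \citet{Hoeffding1948}. For a single covariate, \citet[Theorem 1]{Chetverikov2023} obtain asymptotic normality of rank-rank slopes under ties by related means.

\section{Discussion} \label{sec:discussion}

The bound on asymmetric grade correlation has a simple explanation. The covariance of the grades is the expectation of $W$ times a score in $[-\frac{1}{2},\frac{1}{2}]$, and the variance of the grade of $Y$ is the same expectation with the score at its maximum. Ties need no attention, because the value $\frac{1}{2}$ that $s$ assigns to them is exactly what makes the score antisymmetric. Once the weight is in hand, slicing it at levels $\alpha$ gives the mixture of $\AUC$ values, and its positivity gives the case of equality.

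\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:population}} \label{app:population}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S = s(X',X'') - \frac{1}{2}$ and $M = \Gbar(\min\{Y',Y''\})$, so that $W = \Gbar(Y'') - M$. Exchanging $(X',Y')$ with $(X'',Y'')$ preserves their joint law, fixes $M$, and turns $S$ into $-S$. Thus $\E[S] = \E[MS] = 0$. As $\E[S \mid X'',Y''] = \Fbar(X'') - \frac{1}{2}$, the grade $\Fbar(X)$ has mean $\frac{1}{2}$, and
\begin{align*}
\E[WS] = \E[\Gbar(Y'') S] = \cov(\Fbar(X),\Gbar(Y)).
\end{align*}
For the pair $(Y,Y)$ we have $S = \frac{1}{2}$ wherever $W \neq 0$, so the same identity reads $\frac{1}{2} \E[W] = \var(\Gbar(Y))$. Dividing gives $\frac{1}{2} \AGC(X,Y) = \E[WS]/\E[W]$, and adding $\frac{1}{2}$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gran}]
The sum of $\sgn(y_1 - y_2) \sgn(y_1 - y_3)$ over the three cyclic permutations of $(y_1,y_2,y_3)$ is $1 - 1 + 1$ if the numbers are distinct, $0 + 0 + 1$ if exactly two coincide, and $0$ if all coincide. At $(Y,Y',Y'')$ the sum therefore has mean $1 - \gamma(Y)$, while each term has mean $\E[(2\Gbar(Y) - 1)^2] = 4 \var(\Gbar(Y))$.
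\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
As $\Gbar$ is nondecreasing, $W = \int_0^1 \one\{\Gbar(Y') < \alpha \leq \Gbar(Y'')\} \da$. Insert this into \eqref{eq:main} and apply Fubini's theorem. For continuous $Y$ we have $B_\alpha = \one\{Y \geq G^{-1}(\alpha)\}$ and $w(\alpha) = \alpha(1-\alpha)$, which integrates to $\frac{1}{6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:properties}]
Part (a) follows from \eqref{eq:main}, part (b) from \eqref{eq:gran}, and part (d) from \eqref{eq:def}. A change of sign replaces a grade by one minus that grade, and a strictly increasing transformation preserves it, which gives (c) and (f).

For (e), we first note that $W > 0$ almost surely on $\{Y' < Y''\}$. Indeed, for fixed $y'$ the set of all $y'' > y'$ with $\Gbar(y'') = \Gbar(y')$ is a countable union of intervals $(y',y'']$, each of probability at most $2(\Gbar(y'') - \Gbar(y')) = 0$. By \eqref{eq:main}, $\AGC(X,Y) = 1$ means that $\E[W(1 - s(X',X''))] = 0$. It is therefore equivalent to $\P(Y' < Y'', X'' \leq X') = 0$, that is, to
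\begin{align} \label{eq:order}
\one\{X'' \leq X'\} \leq \one\{Y'' \leq Y'\} \quad \textrm{almost surely.}
\end{align}
If $Y = m(X)$ almost surely with $m$ nondecreasing, then \eqref{eq:order} holds.

Conversely, assume \eqref{eq:order}. Taking conditional expectations given $(X',Y')$ shows that $F(X) \leq G(Y)$ almost surely. Since $G^{-1}(u) \leq y$ is equivalent to $u \leq G(y)$, the variable $T = G^{-1}(F(X))$ satisfies $T \leq Y$ almost surely. Any distribution function obeys $\P(F(X) \leq u) \leq u$ for $u \in [0,1]$, so for every real $y$,
\begin{align*}
\P(T \leq y < Y) = \P(T \leq y) - \P(Y \leq y) = \P(F(X) \leq G(y)) - G(y) \leq 0.
\end{align*}
Letting $y$ run through the rationals, we conclude that $Y = T$ almost surely.
\end{proof}

\section{Proofs for Section~\ref{sec:sample}} \label{app:sample}

Let $\P_n$ be the empirical law of independent observations $Z_1,\ldots,Z_n$ from $\P$. We write $Qg$ for the integral of $g$ with respect to $Q$, and $Q^3$ for the threefold product measure. The following expansion is classical \citep{vonMises1947}.

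\begin{lemma} \label{lem:expansion}
Let $g$ be a bounded measurable function of three arguments, and let $g_j$ be obtained by integrating all arguments but the $j$th with respect to $\P$. Then
\begin{align*}
\P_n^3 g - \P^3 g = (\P_n - \P)(g_1 + g_2 + g_3) + O_{\P}(n^{-1}).
\end{align*}
\end{lemma}

\begin{proof}
Multiply out $\P_n^3 = (\P + \Delta)^3$, where $\Delta = n^{-1} \sum_{i=1}^n (\delta_{Z_i} - \P)$. The terms with at most one factor $\Delta$ are those displayed. A term with $r \in \{2,3\}$ such factors equals $n^{-r} \sum_{i_1,\ldots,i_r} f(Z_{i_1},\ldots,Z_{i_r})$, where $f$ is bounded, does not depend on $n$, and has mean zero in each argument separately. In the square of this sum, a summand has mean zero if some index occurs exactly once. The other summands involve at most $r$ distinct indices, so there are $O(n^r)$ of them. Hence the term has second moment $O(n^{-r})$.
\end{proof}

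\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
Fix $k$ and drop it from the notation. Let $\theta = \AGC(X,Y)$, and for $z_j = (x_j,y_j)$ put
\begin{align*}
h(z_1,z_2,z_3) = 12 \, s(x_1,x_2) \, s(y_1,y_3) - 3 - \theta \left( 1 - \one\{y_1 = y_2 = y_3\} \right).
\end{align*}
Under any law $Q$, integrating $s(x_1,x_2) s(y_1,y_3)$ over $z_2$ and $z_3$ gives the product of one minus each grade of $z_1$. Grades have mean $\frac{1}{2}$, so $Q^3 h = \rhobar_Q - \theta (1 - \gamma_Q)$, where $\rhobar_Q$ and $\gamma_Q$ denote $\rhobar$ and $\gamma(Y)$ under $Q$. With $\gamma_n = \gamma_{\P_n}$, it follows from \eqref{eq:gran} that
\begin{align} \label{eq:exact}
\P^3 h = 0 \qquad \textrm{and} \qquad \P_n^3 h = (1 - \gamma_n)(\AGC_n - \theta).
\end{align}
Since $\theta (1 - \P(Y = y)^2) = \rhobar - \theta L(y)$, the projections of $h$ are
\begin{align*}
h_1(x,y) & = 12 \, (1 - \Fbar(x))(1 - \Gbar(y)) - 3 - \rhobar + \theta L(y), \\
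h_2(x,y) & = 12 \, \widetilde{F}(x) - 3 - \rhobar + \theta L(y), \\
h_3(x,y) & = 12 \, \widetilde{G}(y) - 3 - \rhobar + \theta L(y).
\end{align*}
Each has mean $\P^3 h = 0$, and their sum is $3(K + \theta L) = (1 - \gamma(Y)) \, \psi$. Lemma~\ref{lem:expansion}, applied to $\one\{y_1 = y_2 = y_3\}$, shows that $\gamma_n \to \gamma(Y) < 1$ in probability. Applied to $h$, and combined with \eqref{eq:exact}, it then gives
\begin{align*}
\sqrt{n} \, (\AGC_n - \theta) = \frac{1}{\sqrt{n}} \sum_{i=1}^n \psi(X_i,Y_i) + o_{\P}(1).
\end{align*}
This holds for each $k$, and the central limit theorem for bounded, independent, identically distributed vectors yields the first claim.

Under independence, $\theta = \rhobar = 0$, $\widetilde{F} = \frac{1}{2} \Fbar$, and $\widetilde{G} = \frac{1}{2} \Gbar$, so that $K(x,y) = (2\Fbar(x) - 1)(2\Gbar(y) - 1)$. By \eqref{eq:gran}, $\E[K(X,Y)^2] = \frac{1}{9} (1 - \gamma(X))(1 - \gamma(Y))$, which gives the second claim.
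\end{proof}

\end{document}
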